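# When does double robustness survive the selection of learners?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly robust estimator built from one pair of nuisance learners, with errors $\nu$ and $\omega$, has bias of order at most $\nu\omega$. We ask what can be achieved when there are $K\ge2$ candidates for each nuisance function and $\nu,\omega$ are the errors of the best ones. We determine the minimax rate, over worst-case libraries and without smoothness assumptions, for bounded functionals in the class of Robins et al. (2008). We assume that the weight in the product bias is bounded away from zero and that, for each sign of this weight, the model is convex and sufficiently rich. The rate is governed by two planar convex sets: the nuisance values compatible with each sign. The product rate survives exactly when each nuisance function separates these sets. Otherwise two candidates can rule out uniform consistency even though one of them is exactly correct. When $\nu=\omega$, every bias exponent between one and two occurs. One estimator attains the rate without knowledge of $\nu$ or $\omega$. The single-split mixed-minimax selector of Cui and Tchetgen Tchetgen is rate optimal if and only if the two sets share two points that differ in both coordinates.

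**Keywords:** Doubly Robust, Instrumental Variable, Minimax Rate, Model Selection, Multiple Robustness

## 1 Introduction

Estimators of causal and missing data functionals usually depend on two nuisance functions, and an analyst usually has several learners for each. If the functional is doubly robust, the bias from a given pair of learners is a weighted inner product of their errors. It is natural to expect that a good selection procedure will recover the product of the two smallest errors, at a modest cost for searching the library.

Cui and Tchetgen Tchetgen (2024), building on Robins et al. (2007), proposed to select learners by double robustness itself. They tabulate the estimates from all pairs of learners and choose the row and column of smallest range. Their mixed-minimax selector needs no loss function for either nuisance. It is therefore defined throughout the class of Robins et al. (2008), including functionals whose bias has a weight that changes sign. By contrast, the loss functions of Rotnitzky et al. (2021) require a weight of one sign. This raises two questions. For which doubly robust functionals can any procedure retain the product rate after selection? And are there functionals for which the mixed-minimax selector cannot be improved?

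Earlier optimality results do not answer these questions. With one pair of learners, Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) show that the product rate is optimal for many functionals. For the partially linear model, Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) separate the approximation error of a class of learners from its stochastic error $\delta$. With equal stochastic errors, the sharp rate is $n^{-1/2}+\nu\omega+\delta^2$. Gu (2026) also gives extensions to treatment effects and other linear functionals of regressions. The weight has one sign in that work, and the estimator is tuned using the errors. Hu and Simchi-Levi (2026) list other functionals and adaptation as open directions. A related literature constructs multiply robust estimators, which are consistent if any one of several working models is correct (Han and Wang, 2013).

In this paper we answer both questions under the boundedness, convexity and richness assumptions of Section 2. Theorem 5.1 gives the minimax rate in a single formula, which depends on how two planar convex sets are placed relative to each other. The product rate is one of several possibilities. For example, consider the average Wald estimand with a randomized instrument that is strong at every covariate value but has unknown direction. Its rate contains an additional term $\nu^2$. For other functionals the rate is $\nu+\omega+(\log K/n)^{1/2}$, so that no second-order behaviour remains. Theorem 5.2 shows that these are exactly the functionals for which the mixed-minimax selector is rate optimal. All the additional terms are caused by selection, since they are absent when $K=1$.

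The rate for a weight of one sign agrees with that of Gu (2026); our main contribution is the rest of the classification. The proofs adapt several known ideas. The upper bound uses the duality between affine estimators and pairs of mixtures (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). We apply it one observation at a time, in the spirit of Lattimore and György (2021), and then use the method of Lepski (1990). The lower bound hides variation in a fine partition of the covariate space, as in Robins and Ritov (1997). Foster et al. (2022) found a related obstruction to choosing between value functions in offline reinforcement learning.

## 2 Doubly robust functionals with a signed weight

We observe $n$ independent copies of $O=(X,O')$, where $X\in[0,1]^d$. For known bounded functions $h_1,\dots,h_4$ of $O'$, let
$$H(p,b)=p(X)b(X)h_1+b(X)h_2+p(X)h_3+h_4 .$$
Put $W=(h_1,-h_2,-h_3)$. After rescaling $H$, we may assume that $|W|\le1$ in Euclidean norm and $|h_4|\le1$. The weight $g$ and the nuisance functions $p,b$ are defined by
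$$s(x)=E(W\mid X=x)=g(x)\,(1,p(x),b(x)).$$
We also regard $g$ and $z=(p,b)$ as functions of the vector $s$. With $q(z)=pb$ and $f(s)=-g\,q(z)$, the target is
$$\psi=E\{H(p,b)\}=E(h_4)+Ef\{s(X)\}.$$
For bounded functions $p^*,b^*$, double robustness is the identity
$$E\{H(p^*,b^*)\}-\psi=E\{g(p^*-p)(b^*-b)\}.\tag{1}$$

**Assumption 2.1.** The model consists of all laws with $s(X)\in\mathcal S=\mathcal S_+\cup\mathcal S_-$ almost surely. The sets $\mathcal S_\pm$ are known, compact and convex, and $\pm g\ge c_0>0$ on $\mathcal S_\pm$. One of them may be empty. Whenever $\mathcal S_\pm$ is nonempty, the set
$$R_\pm=\{z(s):s\in\mathcal S_\pm\}\subset\mathbb R^2$$
has nonempty interior.

The sets $R_\pm$ are perspective images of compact convex sets, so they are compact and convex. They lie in $[-B,B]^2$, where $B=1/c_0$. The next assumption is needed only for lower bounds.

**Assumption 2.2.** There are strictly positive probability mass functions $Q_s$ on a fixed finite set of values of $O'$, affine in $s\in\operatorname{conv}\mathcal S$, such that $E_{Q_s}(W)=s$.

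A library $\mathcal C$ consists of functions $p_1,\dots,p_K$ and $b_1,\dots,b_K$ with values in $[-B,B]$. They may have been trained on an independent sample, on which we condition. Let $\mathcal M(\mathcal C,\nu,\omega)$ be the set of laws in the model for which
$$\min_k\|p_k-p\|_{L_2(P_X)}\le\nu,\qquad \min_l\|b_l-b\|_{L_2(P_X)}\le\omega .$$
The minimax risk is
$$\mathfrak R_{n,K}(\nu,\omega)=\sup_{\mathcal C}\ \inf_{\widetilde\psi}\ \sup_{P\in\mathcal M(\mathcal C,\nu,\omega)}E_P|\widetilde\psi-\psi| .$$
The infimum is over all estimators, whether or not they select a pair of learners.

Throughout, $2\le K\le e^n$, $0\le\nu,\omega\le2B$ and $\delta=(\log K/n)^{1/2}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\mathcal S$ and the family $Q_s$. We write $\mathbb P_n$ for the sample average.

## 3 Challenges of selection when the weight changes sign

As a running example, let $Z$ be an instrument that is uniform on $\{-1,1\}$ given $X$. Let the treatment $A$ and outcome $Y$ be binary. Define the compliance score $\tau(X)=E(2ZA\mid X)$ and the conditional Wald ratio $b(X)=E(2ZY\mid X)/\tau(X)$. The average Wald estimand $\psi=E\{b(X)\}$ equals the average treatment effect under the conditions of Wang and Tchetgen Tchetgen (2018). Before rescaling,
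$$H(p,b)=b+2Zp(Y-bA),\qquad p=1/\tau,\qquad g=-\tau .$$
Suppose that $1/8\le|\tau|\le1/4$ and $|b|\le1$. Both assumptions hold, with
$$Q_s(Z,A,Y)=\{1+\tau Z(2A-1)+\tau bZ(2Y-1)\}/8.\tag{2}$$

Let the candidates for $b$ be the constants $0$ and $1$, one of which is correct. Suppose that $\tau=\pm1/4$, with signs drawn independently on the cells of a very fine partition. Unless two observations share a cell, the signs average out of (2), and the data have the same distribution under both candidates. Thus an exactly correct candidate need not be recognizable.

An accurate candidate for $p$ helps here, because $p$ determines the sign of $\tau$. If its error is $\nu$, the sign is in doubt only on a set of probability $O(\nu^2)$. In general, the difficulty should depend on how well the nuisance values reveal the sign. The following quantities measure this.

Let $\chi_p=1$ if the projections of $R_+$ and $R_-$ on the $p$-axis share an interval of positive length, and let $\chi_p=0$ otherwise. Define $\chi_b$ in the same way. When $\chi_p=0$ we say that $p$ separates the two sets. For $t\ge0$, put
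$$\mathcal A_t=\{z:\operatorname{dist}(z,R_+)\le t,\ \operatorname{dist}(z,R_-)\le t\},\qquad D(t)=t+\operatorname{diam}\mathcal A_t ,$$
where the empty set has diameter zero. The set $\mathcal A_t$ contains the candidate values that leave the sign in doubt at accuracy $t$. Define
$$\rho(\nu,\omega)=n^{-1/2}+\delta^2+\nu\omega+\chi_b\,\nu D(\nu)+\chi_p\,\omega D(\omega)+\chi_p\chi_b\,\delta D(\nu\vee\omega).\tag{3}$$

The function $D$ is nondecreasing and, by compactness, continuous at zero. For $\lambda\ge1$,
$$D(\lambda t)\lesssim\lambda D(t),\qquad \rho(\lambda\nu,\lambda\omega)\lesssim\lambda^2\rho(\nu,\omega).\tag{4}$$
Indeed, if $z_0\in R_+\cap R_-$, convexity gives $\mathcal A_{\lambda t}-z_0\subset\lambda(\mathcal A_t-z_0)$. If the sets are disjoint, then $\mathcal A_t$ is empty for small $t$, and $D(t)\asymp t$.

## 4 Estimation from a library via sequential weighting

### 4.1 A population inequality

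We first construct an estimator for each target accuracy $r\in(0,1]$. Let $\mathcal T=\{2^{1-i}B:i=0,1,\dots\}$ and define a set $\Lambda_r$ of tentative error levels.

- If $\chi_p\chi_b=0$, it contains all $(\nu',\omega')\in\mathcal T^2$ with $\nu',\omega'\ge1/n$ and $\rho(\nu',\omega')\le r$.
- If $\chi_p\chi_b=1$, it contains only $(t,t)$, where $t$ is the largest element of $\mathcal T$ with $\rho(t,t)\le r$. It is empty if there is no such element.

Suppose that $\Lambda_r$ is nonempty. An index $j=(k,l,\nu_j,\omega_j)$ specifies two learners and an element of $\Lambda_r$, so there are $N=K^2|\Lambda_r|$ indices. At covariate value $x$, assign to $j$ the cost
$$c_j(x,s)=1+\frac{\{p(s)-p_k(x)\}^2}{\nu_j^2}+\frac{\{b(s)-b_l(x)\}^2}{\omega_j^2}.$$
For two laws $\pi^+,\pi^-$ of a pair $(J,S)\in\{1,\dots,N\}\times\mathcal S$, write $\bar s^\pm=E_\pm S$ and $\Delta^\pm_J=E_\pm(S\mid J)-\bar s^\pm$.

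**Lemma 1.** Under Assumption 2.1 there are positive numbers $\kappa,a,\eta$, depending only on $\mathcal S,n,K,r$, with
$$\kappa\asymp\eta\asymp r,\qquad \eta a\le2,\qquad a\log N\lesssim nr,$$
such that, for every library, every $x$ and all $\pi^\pm$,
$$E_+f(S)-E_-f(S)\le\frac{|\bar s^+-\bar s^-|^2}{8\eta}+\sum_\pm E_\pm\Big\{\kappa c_J(x,S)+\frac a{32}|\Delta_J^\pm|^2\Big\}.\tag{5}$$

### 4.2 The adaptive estimator

The estimator maintains two vectors of log weights on the indices, one for errors in each direction. The dual form of (5) supplies both a contribution to the estimate and an update of these weights.

**Lemma 2.** In the setting of Lemma 1, let $L^\pm\in\mathbb R^N$ satisfy $\sum_j\exp(L_j^\pm)\le1$. For each $x$ there are affine functions $T,\ell_j^\pm$ on $\mathbb R^3$ such that $\sum_j\exp\{\ell_j^\pm(w)\}\le1$ for all $|w|\le1$, and
$$\pm\{f(s)-T(s)\}+\eta\{|\nabla T|^2+a^2|\nabla\ell_j^\pm|^2\}<2\kappa c_j(x,s)+a\{\ell_j^\pm(s)-L_j^\pm\}\tag{6}$$
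for both signs, all $j$ and all $s\in\mathcal S$. They can be chosen measurably in $(x,L^+,L^-)$.

Start with $L_{1,j}^\pm=-\log N$. At observation $i$, apply Lemma 2 to $(X_i,L_i^+,L_i^-)$ to obtain $T_i,\ell_{i,j}^\pm$, and set $L_{i+1,j}^\pm=\ell_{i,j}^\pm(W_i)$. Put
$$\widehat\psi_r=\mathbb P_nh_4+\frac1n\sum_{i=1}^nT_i(W_i).$$
If $r=1$ or $\Lambda_r$ is empty, put $\widehat\psi_r=0$ instead.

Finally, let $r$ range over the powers of two in $[n^{-1/2},1]$. Let $I_r=[\widehat\psi_r-C_1r,\widehat\psi_r+C_1r]$ for a sufficiently large constant $C_1$. Our estimator $\widehat\psi$ is the midpoint of the smallest nonempty set among the nested intersections $\bigcap_{r'\ge r}I_{r'}$. It does not use $\nu$ or $\omega$.

## 5 Theoretical results

### 5.1 The minimax rate

**Theorem 5.1.** Under Assumptions 2.1 and 2.2,
$$\mathfrak R_{n,K}(\nu,\omega)\asymp n^{-1/2}+\delta^2+\nu\omega+\chi_b\,\nu D(\nu)+\chi_p\,\omega D(\omega)+\chi_p\chi_b\,\delta D(\nu\vee\omega).$$
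Under Assumption 2.1 alone, $E_P|\widehat\psi-\psi|\lesssim\rho(\nu,\omega)$ for every library $\mathcal C$, all $\nu,\omega$, and every $P\in\mathcal M(\mathcal C,\nu,\omega)$.

Proofs are in the Appendix. By (1), an oracle who knows the best pair of learners has error $O(n^{-1/2}+\nu\omega)$ in every model. The remaining terms are the cost of not knowing that pair.

When $R_+$ and $R_-$ are disjoint, the rate reduces to
$$n^{-1/2}+\frac{\log K}{n}+\nu\omega+\chi_b\nu^2+\chi_p\omega^2 .$$
When their interiors meet, it is $\nu+\omega+\delta$. When they only touch, the shape of the contact enters through $D$.

### 5.2 Optimality of the mixed-minimax selector

Let $\widehat\psi_{k,l}=\mathbb P_nH(p_k,b_l)$. With one training and validation split, the selector of Cui and Tchetgen Tchetgen (2024) chooses a row $\widehat k$ and a column $\widehat l$ of smallest range. Write $\widehat\psi_{\rm MM}=\widehat\psi_{\widehat k,\widehat l}$. We call it rate optimal if its worst-case risk over libraries and laws is $O\{\mathfrak R_{n,K}(\nu,\omega)\}$, uniformly in $n,K,\nu,\omega$.

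**Theorem 5.2.** Suppose that Assumptions 2.1 and 2.2 hold.

(a) For every library and every $P\in\mathcal M(\mathcal C,\nu,\omega)$, we have $E_P|\widehat\psi_{\rm MM}-\psi|\lesssim\nu+\omega+\delta$.

(b) For all $\nu,\omega\in(0,1]$, there are a library with $K=2$ and a law $P\in\mathcal M(\mathcal C,\nu,\omega)$ such that $\liminf_nE_P|\widehat\psi_{\rm MM}-\psi|\gtrsim\nu+\omega$.

(c) The selector is rate optimal if and only if $R_+\cap R_-$ contains two points that differ in both coordinates.

The selector therefore has first-order worst-case bias in every model. In the models of part (c), so does every other estimator.

**Remark 1.** The example for part (b) also applies to the oracle version of the selector. When $g>0$, it satisfies the pointwise error conditions in Assumptions 5.1–5.3 of Cui and Tchetgen Tchetgen (2024, arXiv version). The product bound in their Lemma 1 thus requires further conditions.

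### 5.3 Double robustness after selection

Setting one error to zero in Theorem 5.1 gives the following characterization.

**Corollary 5.3.** Suppose that Assumptions 2.1 and 2.2 hold. If $\chi_p=\chi_b=0$, then
$$E|\widehat\psi-\psi|\lesssim n^{-1/2}+\frac{\log K}{n}$$
whenever any one of the $2K$ candidates is correct. If $\chi_b=1$, then $\inf_n\mathfrak R_{n,2}(1,0)>0$. If $\chi_p=1$, then $\inf_n\mathfrak R_{n,2}(0,1)>0$.

Uniform multiple robustness is therefore possible exactly when each nuisance function separates $R_+$ from $R_-$. The negative statements concern uniform consistency: the least favourable laws depend on $n$.

## 6 Confidence intervals

Suppose that bounds $\nu,\omega$ are given. By Markov's inequality, $\widehat\psi\pm C\rho(\nu,\omega)/\alpha$ has coverage at least $1-\alpha$ over $\mathcal M(\mathcal C,\nu,\omega)$.

For fixed $\alpha\le1/8$, this length has the optimal worst-case order. The lower bound proof produces two mixtures at total variation distance at most $1/2$. The functional is constant within each mixture, and its two values differ by at least $c\rho(\nu,\omega)$. Under either mixture, an interval with uniform coverage $1-\alpha$ contains both values with probability at least $1/2-2\alpha\ge1/4$.

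## 7 Examples

For the counterfactual mean, $(h_1,h_2,h_3,h_4)=(-A,1,AY,0)$. Take $Y$ binary, and let the propensity score and outcome regression range over $[c,1-c]$, where $0<c<1/2$. Both assumptions hold with $O'=(A,AY)$, and the weight has one sign.

Next add a label $V\in\{-1,1\}$ to the running example, and write $v(X)=E(V\mid X)$. The functional $E\{Vb(X)\}$ contrasts the conditional Wald ratio between the two labelled groups, weighted by their sizes. Here
$$H=Vb+2Zp(Y-bA),\qquad p=v/\tau .$$
For $|v|\le1/4$, Assumption 2.2 follows by adding $vV$ inside the braces in (2) and replacing $8$ by $16$. In this model $R_+=R_-=[-2,2]\times[-1,1]$. If $v$ is known to be nonnegative, the two sets are the halves of this rectangle on either side of $p=0$.

| Functional | Position of $R_+$ and $R_-$ | Minimax rate |
|---|---|---|
| Counterfactual mean | one set is empty | $n^{-1/2}+\delta^2+\nu\omega$ |
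| Average Wald estimand | separated by $p$ only, with a gap | $n^{-1/2}+\delta^2+\nu\omega+\nu^2$ |
| Wald contrast, $0\le v\le1/4$ | common edge on $p=0$ | $n^{-1/2}+\delta^2+\nu$ |
| Wald contrast, $-1/4\le v\le1/4$ | equal | $\delta+\nu+\omega$ |

The mixed-minimax selector is rate optimal in the last row only.

Any two convex bodies in $[-1,1]^2$ arise from a model satisfying our assumptions. Take $W\in\{\pm3^{-1/2}\}^3$, $h_4=0$, $Q_s(w)=(1+3s^{\mathsf T}w)/8$ and $\mathcal S_\pm=\{\pm(1,z)/10:z\in R_\pm\}$. For $\alpha\ge1$, let
$$R_+=\{(p,b):|p|^\alpha\le b\le1\},\qquad R_-=[-1,1]\times[-1,0].$$
Then $\chi_p=1$, $\chi_b=0$ and $D(t)\asymp t^{1/\alpha}$ for bounded $t$. The minimax rate is
$$n^{-1/2}+\delta^2+\nu\omega+\omega^{1+1/\alpha}.$$
For fixed $K$ and $\nu=\omega=n^{-\gamma}$, root-$n$ estimation is therefore possible exactly when $\gamma\ge\alpha/(2\alpha+2)$. Together with the table, this shows that selection can replace the familiar threshold $1/4$ by any number in $[1/4,1/2]$.

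## Appendix

### A.1 Proof of Lemma 1

The geometry enters the upper bound through the next lemma. Let $(J,S)$ be random, with $J$ finitely valued and $S\in\mathcal S$. Attach a point $z_j\in[-B,B]^2$ to each value of $J$. Subscripts $p,b$ denote the coordinates of a planar vector. Define
$$\sigma_p^2=E[\{p(S)-z_{J,p}\}^2\mid J],\qquad \sigma_b^2=E[\{b(S)-z_{J,b}\}^2\mid J],$$
and put $\sigma=\sigma_p+\sigma_b$ and $\Delta=|E(S\mid J)-ES|$. For $z_0\in\mathbb R^2$, let
$$\Gamma=E\{g\,q(z-z_0)\mid J\},$$
where $g$ and $z$ are evaluated at $S$.

**Lemma 3.** Under Assumption 2.1 there is a nonrandom $z_0$, with $|z_0|\lesssim1$, such that
$$E|\Gamma|\lesssim\begin{cases}E\{\Delta^2+\sigma_p\sigma_b+\chi_b\sigma_pD(\sigma_p)+\chi_p\sigma_bD(\sigma_b)\},&\chi_p\chi_b=0,\\[3pt] E\Delta^2+\big[E\{(\sigma+\Delta)^2\}\,E\{D(\sigma)^2\}\big]^{1/2},&\chi_p\chi_b=1.\end{cases}$$

*Proof.* Put $G=E(g\mid J)$, $e=E\{g(z-z_J)\mid J\}$ and $w=(u,v)=z_J-z_0$. Then $|e_p|\le\sigma_p$, $|e_b|\le\sigma_b$, and
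$$E\{g(z-z_0)\mid J\}=Gw+e,\qquad \Gamma=Guv+ue_b+ve_p+O(\sigma_p\sigma_b).\tag{7}$$

*Step 1: the mean weight is large.* Suppose that $|Eg|\ge c_0/4$, and take $z_0=E(gz)/Eg$. The vector $g(z-z_0)$ is a linear function of $S$ with bounded coefficients and mean zero. Hence $|Gw+e|\lesssim\Delta$. Since $|G-Eg|\le\Delta$ and $w$ is bounded,
$$|u|\lesssim\sigma_p+\Delta,\qquad |v|\lesssim\sigma_b+\Delta .$$
Group the terms in (7) as $u(Gv+e_b)+ve_p$, or as $v(Gu+e_p)+ue_b$. The better of the two bounds is
$$|\Gamma|\lesssim\Delta^2+\sigma_p\sigma_b+\Delta\min(\sigma_p,\sigma_b)\lesssim\Delta^2+\sigma_p\sigma_b .$$
This implies both assertions, because $D(\sigma)\ge\sigma$.

*Step 2: ambiguous indices.* Henceforth $|Eg|<c_0/4$, so both $\mathcal S_\pm$ are nonempty. On $\{\Delta\ge c_0/4\}$, any bounded $z_0$ gives $|\Gamma|\lesssim1\lesssim\Delta^2$. Call the other values of $J$ ambiguous.

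At an ambiguous value, $|G|<c_0/2$. As $c_0\le|g|\le1$, each sign of $g$ has conditional probability at least $c_0/4$. The points $z_\pm=E(z\mid J,\ \pm g>0)$ lie in $R_\pm$, and the Cauchy–Schwarz inequality gives
$$|z_{\pm,p}-z_{J,p}|\lesssim\sigma_p,\qquad |z_{\pm,b}-z_{J,b}|\lesssim\sigma_b .\tag{8}$$

*Step 3: one nuisance function separates the sets.* Suppose that $\chi_p=0$; the case $\chi_b=0$ is symmetric. Choose $z_{0,p}$ weakly between the projections of $R_+$ and $R_-$ on the $p$-axis. By (8), $|u|\lesssim\sigma_p$ at every ambiguous value. We claim that $z_{0,b}$ can be chosen so that, at all these values,
$$|v|\lesssim\sigma_b+\chi_bD(\sigma_p).\tag{9}$$

If $\chi_b=0$, choose it between the projections on the $b$-axis. If $\chi_b=1$ and the sets are disjoint, then (8) forces $\sigma_p+\sigma_b\gtrsim1$, and $z_{0,b}=0$ will do.

Otherwise take $z_0\in R_+\cap R_-$. Its first coordinate is necessarily the one already chosen. Use $z_0$ as the origin, so that $|z_{\pm,p}|\lesssim\sigma_p$. If zero lies between $z_{+,b}$ and $z_{-,b}$, then (9) follows from (8). If not, let $m$ be whichever of these numbers is closer to zero. Shrink the other point towards the origin until its second coordinate is $m$. By convexity, this shows that $(0,m)\in\mathcal A_{C\sigma_p}$. The origin also belongs to this set, so $|m|\lesssim D(\sigma_p)$ by (4). Now (8) gives (9).

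The first assertion follows from $|\Gamma|\le(\sigma_p+|u|)(\sigma_b+|v|)$.

*Step 4: neither nuisance function separates the sets.* Let $J'$ be an independent copy of $J$, and take $z_0=z_{J'}$. Primes denote quantities evaluated at $J'$. Unless both values are ambiguous, $|\Gamma|\lesssim\Delta^2+\Delta'^2$.

If both are ambiguous, (8) and (4) give $|w|\lesssim D(\sigma)+D(\sigma')$. Comparing the conditional means of $g(z-z_0)$ at the two index values gives $|Gw+e-e'|\lesssim\Delta+\Delta'$. By (7),
$$|\Gamma|\lesssim|Gw||w|+\sigma|w|+\sigma^2\lesssim(\sigma+\sigma'+\Delta+\Delta')\{D(\sigma)+D(\sigma')\}.$$
The Cauchy–Schwarz inequality proves the second assertion on average over $J'$. It therefore holds for some fixed value of $J'$. ∎

To prove Lemma 1, apply Lemma 3 to the equal mixture of $\pi^+$ and $\pi^-$. Use $(\pm,J)$ as the index, with attached points $z_j=(p_k(x),b_l(x))$. For this mixture,
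$$E\Delta^2=\tfrac12\sum_\pm E_\pm|\Delta_J^\pm|^2+\tfrac14|\bar s^+-\bar s^-|^2 .$$
The function $f(s)+g\,q(z-z_0)$ is linear in $s$ with bounded coefficients. Thus
$$E_+f(S)-E_-f(S)\le2E|\Gamma|+C|\bar s^+-\bar s^-| .$$
Write $\bar c=Ec_J(x,S)\ge1$.

If $\chi_p\chi_b=0$, then (4) and $\rho(\nu_j,\omega_j)\le r$ give $E|\Gamma|\lesssim r\bar c+a_0E\Delta^2$, with $a_0=1$.

If $\chi_p\chi_b=1$ and $\Lambda_r=\{(t,t)\}$, then $E\sigma^2\lesssim t^2\bar c$ and $E\{D(\sigma)^2\}\lesssim D(t)^2\bar c$. Hence
$$E|\Gamma|\lesssim E\Delta^2+tD(t)\bar c+D(t)(\bar c\,E\Delta^2)^{1/2}\lesssim r\bar c+a_0E\Delta^2,$$
with $a_0=1+D(t)^2/r$.

In both cases $a_0\lesssim1/r$. Also, $|\bar s^+-\bar s^-|\le r+|\bar s^+-\bar s^-|^2/r$. Therefore (5) and $\eta a\le2$ hold with $\kappa=Cr$, $a=Ca_0$ and $\eta=cr$, where $C$ is large and then $c$ is small.

It remains to bound $a\log N$. In the first case, $|\Lambda_r|\lesssim\log^2(2n)$, so $a\log N/n\lesssim\delta^2+n^{-1/2}\le r$. In the second case, $N=K^2$, so
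$$a\log N/n\lesssim\delta^2+\{\delta D(t)\}^2/r\lesssim r .\qquad∎$$

### A.2 Proof of Lemma 2

We use the following case of the minimax theorem of Sion (1958). Suppose that a separately continuous function is convex in an argument ranging over a convex set, and affine in an argument ranging over a compact convex set. Then the infimum over the first argument and the supremum over the second can be exchanged.

Let $\Xi$ be the convex set of tuples $\xi=(T,\ell_j^\pm)$ satisfying the exponential constraints in the lemma. Define
$$\Phi^\pm_\xi(j,s)=\pm\{f(s)-T(s)\}+\eta\{|\nabla T|^2+a^2|\nabla\ell_j^\pm|^2\}-\kappa c_j(x,s)-a\{\ell_j^\pm(s)-L_j^\pm\}.$$
The minimax theorem applies to $\sum_\pm E_\pm\Phi_\xi^\pm(J,S)$, with the weak topology on $(\pi^+,\pi^-)$.

Fix these two laws, and suppose first that all marginal probabilities $\pi_j^\pm$ of $J$ are positive. Choose
$$T(w)=\frac{(\bar s^+-\bar s^-)^{\mathsf T}w}{4\eta},\qquad \ell_j^\pm(w)=\log\pi_j^\pm+\frac{(\Delta_j^\pm)^{\mathsf T}(w-\bar s^\pm)}8-\frac{|\Delta_j^\pm|^2}{16}.$$
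For $|w|\le1$, the middle term $y_j$ of $\ell_j^\pm(w)$ satisfies $|y_j|\le|\Delta_j^\pm|/4\le1/2$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\sum_j\exp\{\ell_j^\pm(w)\}\le\sum_j\pi_j^\pm(1+y_j)=1 .$$
Thus $\xi\in\Xi$. By Jensen's inequality, $\sum_j\pi_j^\pm(\log\pi_j^\pm-L_j^\pm)\ge0$, and so
$$E_\pm\{\ell_J^\pm(S)-L_J^\pm\}\ge E_\pm|\Delta_J^\pm|^2/16 .$$
The terms involving $T$ sum to $-|\bar s^+-\bar s^-|^2/(8\eta)$. Moreover, $\eta a^2|\nabla\ell_j^\pm|^2\le a|\Delta_j^\pm|^2/32$. It follows from (5) that $\sum_\pm E_\pm\Phi_\xi^\pm\le0$.

If some probabilities vanish, use the constant $\log(\epsilon/N)$ for those indices, add $\log(1-\epsilon)$ for the others, and let $\epsilon\downarrow0$. The infimum over $\Xi$ is again at most zero.

By the minimax theorem, some $\xi\in\Xi$ has $\max\Phi_\xi^++\max\Phi_\xi^-<2\kappa$. Adding a constant to $T$ makes both maxima less than $\kappa$. Since $c_j\ge1$, this proves (6).

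For fixed $\xi$, compactness of $\mathcal S$ makes (6) an open condition on the log weights and the $2K$ candidate values. Countably many such open sets cover all possible inputs. Choosing the first tuple that works gives a measurable rule. ∎

### A.3 Upper bound in Theorem 5.1

There is a constant $C_2$ such that, whenever $C_2\rho(\nu,\omega)\le r\le1$, the set $\Lambda_r$ contains a pair that dominates $(\nu,\omega)$ coordinatewise. If $\chi_p\chi_b=0$, round $\nu\vee n^{-1}$ and $\omega\vee n^{-1}$ up to $\mathcal T$. By (4), the resulting rate is $O\{\rho(\nu,\omega)+1/n\}$. If $\chi_p\chi_b=1$, then $\rho(\nu,\omega)\asymp\rho(t,t)$ for $t=\nu\vee\omega$. Round $t$ up if it is positive, and use continuity of $D$ at zero otherwise.

Let $(k,l)$ be a best pair of learners. Condition on $X_1,\dots,X_n$, and put $S_i=s(X_i)$ and
$$\nu_n^2=\mathbb P_n(p_k-p)^2,\qquad \omega_n^2=\mathbb P_n(b_l-b)^2,\qquad \psi_n=\mathbb P_nh_4+\frac1n\sum_if(S_i).$$
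Fix $r$ with $C_2\rho(\nu_n,\omega_n)\le r<1$. By the preceding paragraph, some index $j$ has $n^{-1}\sum_ic_j(X_i,S_i)\le3$. Define
$$\vartheta_i^\pm=\pm\nabla T_i+a\nabla\ell_{i,j}^\pm,\qquad M^\pm=\sum_{i=1}^n\Big\{(\vartheta_i^\pm)^{\mathsf T}(S_i-W_i)-\frac\eta2|\vartheta_i^\pm|^2\Big\}.$$

Evaluate (6) at $S_i$ and sum over $i$. We have $|\vartheta_i^\pm|^2/2\le|\nabla T_i|^2+a^2|\nabla\ell_{i,j}^\pm|^2$. The log weights telescope to $L_{n+1,j}^\pm-L_{1,j}^\pm\le\log N$. Therefore
$$\pm(\psi_n-\widehat\psi_r)\le6\kappa+\frac{a\log N}{n}+\frac{M^\pm}{n}.$$
Given the covariates, $\vartheta_i^\pm$ is determined by earlier observations, while $W_i$ has mean $S_i$ and norm at most one. Hoeffding's lemma, applied successively, gives $E\exp(\eta M^\pm)\le1$. Thus $M^\pm\le nr^2/\eta$ except with probability $e^{-nr^2}$. For $C_1$ large, Lemma 1 now yields
$$\operatorname{pr}(\psi_n\notin I_r\mid X_1,\dots,X_n)\le2e^{-nr^2}.$$

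Since $\psi_n$ is bounded, we may also arrange that $I_1$ always contains it. Let $r^*$ be the smallest grid value such that $\psi_n\in I_r$ for all $r\ge r^*$. Both $\widehat\psi$ and $\psi_n$ lie in $I_{r^*}$, so $|\widehat\psi-\psi_n|\le2C_1r^*$. Either $r^*$ is the smallest grid value, or $I_{r^*/2}$ misses $\psi_n$. Hence
$$E(r^*\mid X_1,\dots,X_n)\lesssim\rho(\nu_n,\omega_n)+\sum_rre^{-nr^2}\lesssim\rho(\nu_n,\omega_n),$$
because the dyadic sum is $O(n^{-1/2})$.

Apply (4) with $\lambda=1+\nu_n/\nu+\omega_n/\omega$, where $0/0=0$. Since $E\lambda^2\le9$, we obtain $E\rho(\nu_n,\omega_n)\lesssim\rho(\nu,\omega)$. Finally, $E|\psi_n-\psi|\lesssim n^{-1/2}$. ∎

### A.4 Lower bound in Theorem 5.1

**Lemma 4.** Suppose that Assumptions 2.1 and 2.2 hold. Let $(U,S)$ and $(U',S')$ be finitely valued random pairs with $S,S'\in\mathcal S$ and $ES=ES'$. Suppose that, for some $\lambda\ge1$,
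$$E|E(S\mid U)-ES|^2\le\lambda\delta^2,\quad E\operatorname{var}\{p(S)\mid U\}\le\lambda\nu^2,\quad E\operatorname{var}\{b(S)\mid U\}\le\lambda\omega^2,$$
and that the same bounds hold for $(U',S')$. Then
$$\mathfrak R_{n,K}(\nu,\omega)\gtrsim|Ef(S)-Ef(S')|/\lambda .$$

*Proof.* Put $m=\lfloor K/2\rfloor$, and let $\epsilon>0$ be a small constant. Through a Borel injection into $[0,1]^d$, let $X$ encode the following independent variables:

- a Bernoulli variable $I_0$ with mean $\epsilon/\lambda$;
- copies $U_1,\dots,U_m$ of $U$ and copies $U_1',\dots,U_m'$ of $U'$;
- a variable $I$ uniform on $\{1,\dots,M\}$, and a variable $\xi$ uniform on $[0,1)$.

On $\{I_0=0\}$, let $s(X)$ be a fixed point of $\mathcal S$, and let all candidates be correct. On $\{I_0=1\}$, use the $2m$ candidate pairs
$$E\{z(S)\mid U=U_j\},\qquad E\{z(S')\mid U'=U_j'\}\qquad(j=1,\dots,m).$$
Repeat one pair if $K$ is odd.

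Choose a function $F$ such that $(U,F(U,\xi))$ has the law of $(U,S)$ when $\xi$ is independent of $U$. For $j\le m$ and $\zeta\in[0,1)^M$, set
$$s(X)=F(U_j,\ \xi+\zeta_I\bmod1)\quad\text{on }\{I_0=1\},$$
and draw $O'$ from $Q_{s(X)}$. For every $(j,\zeta)$, the pair $(U_j,s(X))$ has the law of $(U,S)$ given $I_0=1$. All these laws therefore belong to $\mathcal M(\mathcal C,\nu,\omega)$ and have the same value of $\psi$.

Construct a second family from $(U',S')$ in the same way. The mean of $h_4$ is equal in the two families, because $Q_s$ is affine and $ES=ES'$. Their values of $\psi$ thus differ by $\epsilon|Ef(S)-Ef(S')|/\lambda$.

Let $P_j$ be the law obtained by using $Q_{E(S\mid U=U_j)}$ on $\{I_0=1\}$, and let $P_0$ use $Q_{ES}$ there. Draw $\zeta$ uniformly. Given covariates whose $n$ values of $I$ are distinct, the shifts are independent, and the outcomes have the same conditional law as under $P_j^n$. The mixture over $\zeta$ is therefore within $n^2/M$ of $P_j^n$ in total variation.

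Affinity, positivity and compactness give $\chi^2(Q_s,Q_{s'})\le C_0|s-s'|^2$. Hence $\chi^2(P_j,P_0)\le C_0\epsilon\delta^2$. Under $P_0$, the likelihood ratios $dP_j/dP_0$ are conditionally independent given $(I_0,O')$, each with conditional mean one. For $C_0\epsilon\le1$, it follows that
$$\chi^2\Big(\frac1m\sum_jP_j^n,\ P_0^n\Big)=\frac{\{1+\chi^2(P_1,P_0)\}^n-1}{m}\le\frac{K^{C_0\epsilon}-1}{m}\le3C_0\epsilon .$$

The second family has the same reference law $P_0$. For $\epsilon$ small and $M$ large, both mixtures are within total variation distance $1/4$ of $P_0^n$, and hence within $1/2$ of each other. Under one of them, the expected error of any estimator is at least one quarter of the difference between their values of $\psi$. ∎

We now obtain each term in (3). By (4) and monotonicity we may assume that $\nu,\omega\le1$. Write $\mathfrak R=\mathfrak R_{n,K}(\nu,\omega)$. The variables $U,U'$ are constant unless otherwise specified.

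*Step 1: the terms $\nu\omega$, $\delta^2$ and $n^{-1/2}$.* For $s_i=g_i(1,z_i)$ in the same set $\mathcal S_\pm$, direct calculation gives
$$f\Big(\frac{s_1+s_2}2\Big)-\frac{f(s_1)+f(s_2)}2=\frac{g_1g_2}{2(g_1+g_2)}\,q(z_1-z_2).\tag{10}$$
Let $S$ be uniform on $\{s_1,s_2\}$, and let $S'$ be their midpoint. Since the corresponding set $R_\pm$ has an interior point, we may take $z_1-z_2=c(\nu,\omega)$ for a small constant $c$. Lemma 4 gives $\mathfrak R\gtrsim\nu\omega$. Taking instead $z_1-z_2=c(1,1)$, $U=S$ and $\lambda=\delta^{-2}$ gives $\mathfrak R\gtrsim\delta^2$.

By (10), $f(s)+E_{Q_s}h_4$ is not constant on $\mathcal S$. Assign two states at which it differs to two covariate values, and make all candidates correct. Give the first covariate value probability $1/2$ or $1/2+cn^{-1/2}$. For small $c$, the two sample laws are within total variation distance $1/2$. Thus $\mathfrak R\gtrsim n^{-1/2}$.

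*Step 2: the term $\omega^2$ when $\chi_p=1$.* There are interior points $x_\pm$ of $R_\pm$ with $x_+-x_-=(0,h)$ and $h\ne0$. Enclose each in the interior of a triangle in $R_\pm$, and lift the vertices to $\mathcal S_\pm$. The convex hull of the lifted vertices consists of states $\pm(1,z)/\widetilde m_\pm(z)$, where $\widetilde m_\pm$ is positive and affine.

For $(p,b_\pm)$ near $x_\pm$, mix the two corresponding states with probabilities proportional to $\widetilde m_\pm(p,b_\pm)$. The resulting law has constant $p$, mean $(0,0,e)$ and $Ef=-pe$, where
$$e=\frac{b_+-b_-}{\alpha_0+\alpha_1p+\alpha_2b_++\alpha_3b_-}\ne0$$
for constants $\alpha_i$.

There are two such laws with the same $e$ and different $p$. This is immediate if $e$ is constant on the neighbourhood. Otherwise choose a point at which $e\alpha_2\ne1$. With $e$ and $b_-$ fixed, the displayed equation can then be solved for $b_+$ as $p$ varies slightly. These two laws depend only on $\mathcal S$. For $\omega>0$, Lemma 4 with $\lambda=B^2/\omega^2$ gives $\mathfrak R\gtrsim\omega^2$.

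*Step 3: mixtures along the contact set.* Suppose that $\chi_p=1$ and $R_+\cap R_-\ne\emptyset$. Take a common point as the origin of the plane. This transforms $s$ by a fixed invertible linear map and changes $f$ by a linear function, so it affects Lemma 4 only through constants. Define
$$m_\pm(z)=\min\{1/|g|:g(1,z)\in\mathcal S_\pm\},\qquad z\in R_\pm .$$
These functions take values in $[1,B]$. They are convex because $\mathcal S_\pm$ is convex, and lower semicontinuous because it is compact. They are therefore continuous in the interior of $R_\pm$. Moreover,
$$\sup_{z\in2\theta R_\pm}|m_\pm(z)-m_\pm(0)|\longrightarrow0\qquad(\theta\downarrow0),\tag{11}$$
where convexity gives the upper bound on $m_\pm$ and semicontinuity gives the lower bound.

For $y\in\mathcal A_\omega$ and $|\beta-1|\le\epsilon_0$, put
$$z_+=\theta^2y+\theta\omega x_+,\qquad z_-=z_+-\beta\theta\omega(x_+-x_-).$$
Choose $y_\pm\in R_\pm$ with $|y-y_\pm|\le\omega$. If $\omega>0$, then
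$$z_+=\theta^2y_++\theta\omega\{x_++\theta(y-y_+)/\omega\},$$
$$z_-=\theta^2y_-+\theta\omega\{x_-+(1-\beta)(x_+-x_-)+\theta(y-y_-)/\omega\}.$$
For small constants $\epsilon_0$ and $\theta$, the points in braces are interior to $R_\pm$. Consequently $z_\pm$ is interior to $R_\pm$ and belongs to $2\theta R_\pm$. If $\omega=0$, then $z_+=z_-=\theta^2y\in2\theta R_\pm$, and neither point depends on $\beta$.

For $0\le t\le\theta$, let
$$\gamma=\frac{1-t\,m_+(z_+)}{m_+(z_+)+m_-(z_-)},\qquad \gamma_0=\frac1{m_+(0)+m_-(0)} .$$
The number $\gamma$ is continuous in $\beta$. By (11), it tends to $\gamma_0$ as $\theta\downarrow0$, uniformly in $y,\beta,t,\omega$. Fix $\theta$ sufficiently small relative to $\epsilon_0$. The intermediate value theorem then gives $\beta\in[1-\epsilon_0,1+\epsilon_0]$ with $\beta\gamma=\gamma_0$.

Let $\mu_{y,t}$ put mass $(\gamma+t)m_+(z_+)$ at the state $(1,z_+)/m_+(z_+)$, and mass $\gamma m_-(z_-)$ at the state $-(1,z_-)/m_-(z_-)$. These masses sum to one. Under $\mu_{y,t}$, the value of $p$ is constant and $\operatorname{var}(b)\lesssim\omega^2$. With $e=\gamma_0\theta\omega h$,
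$$ES=(t,\ tz_{+,p},\ tz_{+,b}+e),\qquad Ef(S)=-t\,q(z_+)-e\,z_{+,p}.\tag{12}$$
Here $e$ does not depend on $y$ or $t$, and $z_+$ is affine in $y$.

Take distinct $y,y'\in\mathcal A_\omega$ and put $w=y-y'$. The laws $\mu_{y,0}$ and $\mu_{y',0}$ have equal means. By (12) and Lemma 4,
$$\mathfrak R\gtrsim\omega|w_p| .\tag{13}$$

Next take $t=\theta\min(1,\delta/|w|)$. Let a fair coin $U$ determine whether $S$ has law $\mu_{y,t}$ or $\mu_{y',t}$. Since $\mathcal A_\omega$ is convex, we may let $S'$ have law $\mu_{(y+y')/2,t}$. By (12), we have $ES=ES'$ and $|E(S\mid U)-ES|\lesssim\delta$, while $|Ef(S)-Ef(S')|=t\theta^4|w_pw_b|/4$. Lemma 4 gives
$$\mathfrak R\gtrsim\min(1,\delta/|w|)\,|w_pw_b| .\tag{14}$$

*Step 4: the terms involving $D$.* Suppose that $\chi_p=1$. We show that
$$\mathfrak R\gtrsim\omega D(\omega)+\chi_b\,\delta D(\omega).\tag{15}$$
Let $C$ be a large constant. If $D(\omega)\le C\omega$, then (15) follows from $\mathfrak R\gtrsim\omega^2+\delta^2$. This covers disjoint $R_\pm$.

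Otherwise we claim that $\mathcal A_\omega$ has a chord $w$ with $|w_p|\gtrsim D(\omega)$, and with $|w_b|\gtrsim D(\omega)$ as well if $\chi_b=1$. If the interiors of $R_\pm$ meet, use a fixed diagonal chord of their intersection. If they do not, a line separates the two sets. This line is not of the form $p=\text{constant}$, because $\chi_p=1$. If $\chi_b=1$, it is also not of the form $b=\text{constant}$. The set $\mathcal A_\omega$ lies within distance $\omega$ of the line and has diameter greater than $(C-1)\omega$. For $C$ large, a longest chord has the claimed properties.

Now (13) gives the first term in (15). If $\chi_b=1$, then (14) gives $\mathfrak R\gtrsim\min\{D(\omega)^2,\delta D(\omega)\}$. Together with $\mathfrak R\gtrsim\delta^2$, this gives the second term.

Exchanging the roles of $p$ and $b$ supplies the remaining terms in (3). ∎

### A.5 Proof of Theorem 5.2

(a) Let $(k^*,l^*)$ be a best pair, and put $\epsilon_n=\max_{k,l}|\widehat\psi_{k,l}-E\widehat\psi_{k,l}|$. Hoeffding's maximal inequality gives $E\epsilon_n\lesssim\delta$. By (1), row $k^*$ has range $O(\nu+\epsilon_n)$, and hence so does row $\widehat k$. Again by (1), the entry $(\widehat k,l^*)$ is within $O(\omega+\epsilon_n)$ of $\psi$. Every entry in row $\widehat k$ is therefore within $O(\nu+\omega+\epsilon_n)$ of $\psi$.

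(b) By symmetry, suppose that $\nu\le\omega$. Let $X$ take four values, encoding independent fair signs $\phi_1,\phi_2$. Let $s(X)$ be constant, with $z(s)$ interior to one of the sets $R_\pm$. For a small constant $c$, take
$$p_1=p+c\nu\phi_2,\quad p_2=p+c\phi_1,\quad b_1=b+c\omega\phi_1,\quad b_2=b+c(\omega\phi_1+2\phi_2).$$
By (1), the table of biases is
$$gc^2\begin{pmatrix}0&2\nu\\ \omega&\omega\end{pmatrix}.$$
Only the second row is constant, so it is selected with probability tending to one. Both of its entries have absolute bias $|g|c^2\omega\gtrsim\nu+\omega$.

(c) If $R_+\cap R_-$ contains two points that differ in both coordinates, then $\chi_p=\chi_b=1$ and $D\asymp1$ on $[0,2B]$. Thus $\rho\asymp\nu+\omega+\delta$, and part (a) gives rate optimality.

Otherwise the convex set $R_+\cap R_-$ is empty, a point, or a segment parallel to an axis. In the first two cases $D(t)\to0$ as $t\downarrow0$. For $K=2$, this gives $\lim_n\rho(t,t)=o(t)$, whereas part (b) gives risk at least $ct$.

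In the third case the interiors of $R_\pm$ are disjoint, and a separating line must contain the segment. Hence one of $\chi_p,\chi_b$ vanishes, say $\chi_p$. Then $\lim_n\rho(\nu,1)\lesssim\nu$, whereas part (b) gives risk bounded away from zero as $\nu\downarrow0$. In each case the selector is not rate optimal. ∎
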